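# Adjusted Logistic Propensity Weighting without Trustworthy Survey Weights: Minimax Population Inference from Rare Covariate Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Propensity weighting of a volunteer cohort relies on a reference survey whose design weights correctly represent the population. Nonresponse and undercoverage can break this assumption, and the adjusted logistic propensity (ALP) estimator is then inconsistent. We construct an estimator that equals the ALP estimator with probability tending to one when the weights are correct, and that remains consistent when the reference sample is an arbitrary list of population units with arbitrary weights. It needs no record linkage. It requires that a positive, sufficiently varied fraction of the $n$ distinct reference covariate profiles be shared by at most $m$ population units. Neither these profiles nor $m$ need be known. If all participation rates are at least $\rho$, the error is of order $n^{-\gamma/(2m)}$, with $\gamma=\min\{1,\rho/(1-\rho)\}$, up to logarithmic factors. We prove that this exponent is minimax optimal, and that uniformly consistent estimation is possible exactly when $m=o(\log n)$. When $m=1$, and either $\rho>1/2$ or the profile frequencies have light tails, a refinement is root-$n$ consistent and asymptotically normal, with an explicit variance and a consistent variance estimator.

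## 1. INTRODUCTION

Volunteer cohorts rarely resemble the populations they are meant to describe. A common remedy is to estimate each volunteer's participation rate with the help of a reference survey, and to weight by its inverse. Chen, Li and Wu [2] did this under a logistic model. Wang, Valliant and Li [1] proposed the ALP method for a log-linear model. Their main theorem gives root-$n$ consistency and a linearization variance, provided that the weighted reference sample estimates population means at the root-$n$ rate.

Later work has improved the estimating equations [3–5] and replaced parametric models by machine learning [6]. All of these methods continue to rely on the reference inclusion probabilities. If the reference survey has nonresponse or coverage error that its weights do not repair, the error passes to the cohort estimate.

The weights can be avoided when the two samples are linked, because one can then regress cohort membership on covariates within the reference sample. This is classical in capture–recapture [7,8], and Morikawa and Kim [9] use it for data integration. Survey and cohort files, however, seldom share identifiers. Capture–recapture methods that work without reliable links [10,11] substitute a statistical model for linkage errors.

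In this paper we use neither correct weights, nor links, nor a linkage model. A reference record shows that its covariate profile occurs at least once in the population. We prove that this fact alone determines the participation rates, and we find the best possible rate of convergence. The resulting estimator keeps the conclusion of the theorem in [1] when the weights are correct, and supplies a minimax guarantee when they are not.

Our tools come from the literature on unseen species. The alternating statistic in (2.3.1) goes back to Goodman [12] and Good and Toulmin [13], and smoothing such statistics was studied by Orlitsky, Suresh and Wu [14]. Polyanskiy and Wu [15] obtained the exponent $\gamma/2$, with its change at $1/2$, for counting distinct elements when the sampling rate is *known*. The analytic function in our lower bound is of the kind used in [15,16], and Laguerre polynomials appear in the related work [17]. Here the sampling rates are the unknowns and vary with covariates. The new parts are their identification from an unweighted and unlinked list, a confidence region that adapts to $m$, and the exponent $\gamma/(2m)$ with its lower bound.

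## 2. METHODS

### 2.1. Basic setting

Let $FP=\{1,\dots,N\}$ be a fixed population of unknown size, with mean $\mu=N^{-1}\sum_i y_i$. The *profile* $z_i$ of unit $i$ consists of all variables recorded in both samples. The covariate vector $x_i\in\mathbb R^q$ is a known function of $z_i$ and includes an intercept. The cohort $s_c$, of size $n_c$, reports $(z_i,y_i)$. The reference sample $s_p\subseteq FP$ reports $z_i$ and a weight $d_i$, which may be wrong. Units are not identified across files.

Let $\mathcal K$ index the distinct profiles in $s_p$, and put $n=|\mathcal K|$. For $k\in\mathcal K$, let $x_k$ be the covariate vector of profile $k$. Let $N_k\ge1$ be the unobserved number of population units with that profile, and $C_k$ the observed number of cohort units with it. Write $\pi_i(b)=\exp(b^Tx_i)$, and define $\pi_k(b)$ likewise. We use the following assumptions.

**B1.** Units join the cohort independently of one another and of $s_p$, with probabilities $\pi_i=\pi_i(\beta)$.

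**B2.** For a known $\rho\in(0,1)$, we have $\rho\le\pi_i\le1$ for all $i$.

**B3.** For some integer $m\ge1$ and some $\kappa>0$,
$$
n^{-1}\sum_{k\in\mathcal K:\,N_k\le m}x_kx_k^T\succeq\kappa I .
$$

B1 is the ALP model with the Poisson participation used in the proof in [1]. The existence of a positive lower bound in B2 follows from conditions C1 and C2 of [1]. B3 replaces the assumption of a correctly weighted probability sample. It says that enough reference profiles are rare, and it does not restrict the sizes of the others.

Unless stated otherwise, probabilities are conditional on $s_p$. Thus $s_p$ may depend on the outcomes in any way and may omit whole subpopulations. Under B1 the $C_k$ are independent, with $C_k\sim\mathrm{Bin}(N_k,\pi_k)$.

### 2.2. Existing logistic propensity weighting method

For any coefficient vector $b$, define
$$
\hat\mu(b)=\frac{\sum_{i\in s_c}y_i/\pi_i(b)}{\sum_{i\in s_c}1/\pi_i(b)}. \tag{2.2.1}
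$$
The ALP estimator is $\hat\mu^{ALP}=\hat\mu(\hat\beta^{ALP})$, where $\hat\beta^{ALP}$ solves
$$
\sum_{i\in s_c}\frac{x_i}{1+\pi_i(b)}=\sum_{i\in s_p}\frac{d_i\pi_i(b)x_i}{1+\pi_i(b)}. \tag{2.2.2}
$$
We set $\hat\beta^{ALP}=0$ if there is no solution, and take $d_i=1$ if no weights are supplied.

Conditions A1–A3 and C1–C5 of [1] include that $s_p$ is a probability sample and that $d_i$ is the inverse inclusion probability. Under these conditions, the theorem of [1] and its proof give $\hat\beta^{ALP}-\beta=O_p(N^{-1/2})$ and $\hat\mu^{ALP}-\mu=O_p(N^{-1/2})$, with the linearization variance in their formula (2.3.9).

### 2.3. Checked ALP method (ALP.C)

For a trial participation rate $u>0$, the binomial theorem gives
$$
E(1-1/u)^{C_k}=(1-\pi_k/u)^{N_k}. \tag{2.3.1}
$$
Because $N_k\ge1$, this vanishes at $u=\pi_k$, whatever the value of $N_k$. Two difficulties remain. The statistic grows exponentially in $C_k$ when $u<1/2$. Also, averages of (2.3.1) over profiles can vanish at false values of $u$.

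For the first difficulty, let $L_j(t)=\sum_{l=0}^j\binom jl(-t)^l/l!$ be the Laguerre polynomial, and set
$$
\psi(j,u)=u\int_0^Te^{-ut}L_j(t)\,dt,\qquad T=\frac{\log n}{\max(\rho,1-\rho)}. \tag{2.3.2}
$$
With $T=\infty$ this would equal $(1-1/u)^j$. Define
$$
\gamma=\min\Big\{1,\frac{\rho}{1-\rho}\Big\},\qquad
r_n=\begin{cases}n^{-1/2},&\rho>1/2,\\ n^{-\gamma/2}(1+\log n)^2,&\rho\le1/2.\end{cases}
$$
Put $\varepsilon=\lambda r_n$, where $\lambda\ge1$ is a tuning constant.

For the second difficulty, we compare each candidate with all its rivals. Let
$$
\mathcal B=\{b:\rho\le\pi_k(b)\le1\text{ for all }k\in\mathcal K\},\qquad H(b,b')=\{k\in\mathcal K:\pi_k(b)>\pi_k(b')\},
$$
and let $\Psi(v,H)=n^{-1}\sum_{k\in H}\psi\{C_k,\pi_k(v)\}$. The region $\mathcal R$ consists of those $b\in\mathcal B$ such that, for every $b'\in\mathcal B$ and every integer $M\ge1$,
$$
\Psi\{b,H(b,b')\}\le\varepsilon, \tag{2.3.3}
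$$
$$
\Psi\{2b'-b,H(b',b)\}\le2^M\big[\Psi\{b',H(b',b)\}+2\varepsilon\big]+\frac1n\sum_{k\in H(b',b)}\Big\{1-\frac{\pi_k(b)^2}{\pi_k(b')^2}\Big\}^M. \tag{2.3.4}
$$
The first inequality detects participation rates that are too large, and the second detects rates that are too small. Neither involves the weights, $m$ or $\kappa$.

The estimator is computed as follows.

Step 1: Count the cohort units that have each reference profile, and form $\mathcal R$.

Step 2: Compute $\hat\beta^{ALP}$ and its distance $D$ from $\mathcal R$. If $D\le\varepsilon$ or $\mathcal R$ is empty, set $\tilde\beta=\hat\beta^{ALP}$. Otherwise let $\tilde\beta$ be any point of $\mathcal R$ within $2D$ of $\hat\beta^{ALP}$.

Step 3: Report $\hat\mu^{ALP.C}=\hat\mu(\tilde\beta)$.

The moment condition D1 and the light-tail condition D2 used below are stated in Appendix A.

**Theorem 1.** Consistency with or without correct weights (see Appendix B)

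*Assume B1 and B2.*

*(a) There is a constant $A_0=A_0(\rho,q)$ such that, for every population and every reference sample, with probability at least $1-A_0/\lambda$,*
$$
\beta\in\mathcal R\quad\text{and}\quad\|\tilde\beta-\beta\|\le3\|\hat\beta^{ALP}-\beta\|.
$$
*If the conditions of [1] also hold and $\lambda\to\infty$, then $P(\hat\mu^{ALP.C}=\hat\mu^{ALP})\to1$ under the joint randomization. The rate and linearization variance of [1] therefore apply to $\hat\mu^{ALP.C}$.*

*(b) Assume B3 and D1, and let the reference sample and its weights be otherwise arbitrary. With probability at least $1-A_0/\lambda$,*
$$
\sup_{b\in\mathcal R}\|b-\beta\|\le A_1\varepsilon^{1/m},
$$
*where $A_1$ depends only on $\rho$, $\kappa$ and the constant $K$ in D1. For each $\alpha>0$ there are $\lambda_0$ and $A_2$, depending only on $\alpha,\rho,q,\kappa,K$, such that*
$$
P\big\{|\hat\mu^{ALP.C}-\mu|>A_2(\lambda r_n)^{1/m}\big\}\le\alpha\qquad\text{whenever }\lambda_0\le\lambda\le1/r_n. \tag{2.3.5}
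$$

*(c) Under D2, parts (a) and (b) also hold with $T=\infty$ and $r_n=n^{-1/2}$, for every $\rho$. The constants may then depend on the bounds in D2.*

By (a), $\mathcal R$ is a confidence region even when B3 fails. By (b), its diameter adapts to the unknown $m$. The constants do not depend on $m$, so $m$ may grow with $n$. Letting $\lambda$ diverge slowly gives a single estimator with the guarantees of both (a) and (b).

### 2.4. Root-$n$ estimation and variance estimation

When $m=1$, the estimator can be refined. Let
$$
U(b)=\sum_{k\in\mathcal K}x_k\{1-1/\pi_k(b)\}^{C_k}.
$$
Let $\hat\beta$ be the root of $U$ nearest to $\tilde\beta$, or $\tilde\beta$ itself if there is no root. Set $\hat\mu^{ALP.R}=\hat\mu(\hat\beta)$. Write $\tau_i=(1-\pi_i)/\pi_i$, and define
$$
Q=\sum_{k\in\mathcal K:\,N_k=1}x_kx_k^T,\qquad g=Q^{-1}\sum_{i\in FP}(y_i-\mu)x_i .
$$
When $N_k=1$, let $y_k$ denote the outcome of the single unit with profile $k$.

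**Theorem 2.** Root-$n$ inference without design weights (see Appendix C)

*Assume B1, B2, B3 with $m=1$, and D1, and let the outcomes be uniformly bounded. Suppose that either $\rho>1/2$ or D2 holds. Let $n\to\infty$ and $\lambda\to\infty$, with $\lambda=n^{o(1)}$. Then $\hat\mu^{ALP.R}-\mu$ equals a mean-zero term plus $O_p(n^{-1})$. The variance of that term is*
$$
V=\frac1{N^2}\Big\{\sum_{i\in FP}\tau_i(y_i-\mu)^2-2\sum_{k\in\mathcal K:\,N_k=1}\tau_k(y_k-\mu)g^Tx_k+\sum_{k\in\mathcal K}\tau_k^{N_k}(g^Tx_k)^2\Big\}=O(n^{-1}). \tag{2.4.1}
$$
*The estimator $\hat V$ in (2.4.2) satisfies $n(\hat V-V)\to0$ in probability. If $\liminf nV>0$, then $(\hat\mu^{ALP.R}-\mu)/\hat V^{1/2}$ is asymptotically standard normal.*

To define $\hat V$, evaluate $\hat\pi$ and $\hat\tau$ at $\hat\beta$, and put
$$
\hat N=\sum_{i\in s_c}\frac1{\hat\pi_i},\qquad e_i=\frac{y_i-\hat\mu^{ALP.R}}{\hat\pi_i},\qquad \hat g=\Big\{\frac{\partial U(\hat\beta)}{\partial b^T}\Big\}^{-1}\sum_{i\in s_c}e_ix_i,\qquad f_k=(-\hat\tau_k)^{C_k}\hat g^Tx_k .
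$$
Then
$$
\hat V=\hat N^{-2}\Big\{\sum_{i\in s_c}(1-\hat\pi_i)e_i^2+2\sum_{k\in\mathcal K}f_k\sum_{i\in s_c\text{ with profile }k}e_i+\sum_{k\in\mathcal K}f_k^2\Big\}. \tag{2.4.2}
$$
This formula does not require knowing which profiles are unique. The factor $\tau_k^{N_k}$ in (2.4.1) explains the role of the rate $1/2$. Common profiles are harmless above it and costly below it.

### 2.5. Optimality

Take $q=2$ and $K=2$. Let $\mathcal P_n(m,\rho,\kappa)$ be the class of populations, coefficients and weighted reference lists that have $n$ distinct reference profiles and satisfy B1–B3 and D1. An estimator is any function of the two files. It may also depend on $m$, $\rho$ and $\kappa$.

**Theorem 3.** Minimax lower bound (see Appendix D)

*(a) Let $\rho\in(0,1)$, $\kappa=1/10$, and let $m=m_n$ be any sequence of positive integers. There is $c=c(\rho)>0$ such that, for all large $n$,*
$$
\inf_{\check\mu}\ \sup_{\mathcal P_n(m,\rho,\kappa)}P\big\{|\check\mu-\mu|\ge c\,n^{-1/(2m)}\big\}\ge1/4 .
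$$
*This remains true when all reference profiles are required to have $N_k\le m$.*

*(b) Let $\rho<1/2$ and fix $m$. There are $c,\kappa>0$, depending on $\rho$ and $m$, such that, for all large $n$,*
$$
\inf_{\check\mu}\ \sup_{\mathcal P_n(m,\rho,\kappa)}P\big[|\check\mu-\mu|\ge c\{n^{-\gamma/2}(\log n)^{-4}\}^{1/m}\big]\ge1/4 .
$$

*Both bounds hold for binary outcomes and populations of size $O(mn)$.*

For fixed $m$ and small $\kappa$, Theorems 1 and 3 determine the minimax rate.

| Setting | Minimax rate for $\mu$ |
|---|---|
| $\rho>1/2$, unrestricted profile frequencies | $n^{-1/(2m)}$ |
| $\rho\le1/2$, unrestricted profile frequencies | $n^{-\rho/\{2m(1-\rho)\}}$, up to logarithmic factors |
| Any $\rho$, light-tailed profile frequencies | $n^{-1/(2m)}$ |

They also show that uniformly consistent estimation over $\mathcal P_n(m_n,\rho,1/10)$ is possible if and only if $m_n=o(\log n)$. Indeed, with $\lambda=\log n$, the bound in (2.3.5) tends to zero when $m_n=o(\log n)$. Otherwise $n^{-1/(2m_n)}$ stays away from zero along a subsequence.

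## 3. NUMERICAL ILLUSTRATION

The following figures are calculated from the formulas above and are not simulation results.

Let $x_i=(1,y_i)^T$, where $y_i$ is a binary variable recorded in both files and $\mu=1/2$. Equation (2.2.2) makes $\hat\mu^{ALP}$ equal to the weighted reference proportion with $y_i=1$. If half of the selected units in that group fail to respond and the weights are not adjusted, the ALP estimator converges to $1/3$. Under B3, the ALP.C estimator converges to $1/2$.

Now consider one of the two groups. Suppose that its participation rate is $0.4$, that half of its reference profiles are unique, and that the rest occur twice in the population. Treating equal profiles as links gives the limit $(0.4+0.64)/2=0.52$ for the participation rate. The average of (2.3.1) is $(w+w^2)/2$, where $w=1-0.4/u$. It vanishes at the true value $u=0.4$ and also at $u=0.2$, which shows why (2.3.4) is needed. At the correct root, the asymptotic variance of the estimated log rate is $7.5$ divided by the number of reference profiles in the group. True links would reduce $7.5$ to $1.5$.

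## 4. DISCUSSION

A reference sample does not have to be representative in order to correct a cohort. When it contains enough rare profiles, it determines the participation rates without weights or links. The ALP.C estimator exploits this at the optimal exponent, and has no first-order cost when the weights are correct. The distance from $\hat\beta^{ALP}$ to $\mathcal R$ also provides a check on the weights.

The method has limits. It relies on the participation model, on independence between the two samples, and on profiles being recorded identically in both files. The lower bound $\rho$ must be supplied. When participation is low and common profiles are unrestricted, convergence is very slow, and Theorem 3 shows that no estimator can avoid this. Even under light tails, (2.4.1) can be large when participation is low. The method is therefore best suited to registries and health-system cohorts that cover a substantial part of their population.

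The logarithmic gap for $\rho\le1/2$ remains open. So do adaptation to $\rho$ and efficient computation of $\mathcal R$ when there are many covariates.

**REFERENCE**

1. Wang L, Valliant R, Li Y. Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. arXiv:2007.02476.
2. Chen Y, Li P, Wu C. Doubly robust inference with nonprobability survey samples. Journal of the American Statistical Association. 2020;115:2011–2021.
3. Beresovsky V, Gershunskaya J, Savitsky TD. Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.
4. Beaumont J-F, Bosa K, Brennan A, Charlebois J, Chu K. Authors' response: some new developments on likelihood approaches to estimation of participation probabilities for non-probability samples. Survey Methodology. 2024;50(1).
5. Leedy C, Kim JK. Data integration using propensity score weighting under missing at random. arXiv:2611.03353.
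6. Seaman SR, Nyberg T, Copas A, Presanis AM. Debiased machine learning for combining probability and nonprobability survey data. arXiv:2508.08948.
7. Huggins RM. On the statistical analysis of capture experiments. Biometrika. 1989;76:133–140.
8. Alho JM. Logistic regression in capture-recapture models. Biometrics. 1990;46:623–635.
9. Morikawa K, Kim JK. Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.
10. Račinskij V, Smith PA, van der Heijden PGM. Linkage free dual system estimation. arXiv:1903.10894.
11. Dasylva A, Goussanou A, Nambeu C-O. Models of linkage error for capture-recapture estimation without clerical reviews. arXiv:2403.11438.
12. Goodman LA. On the estimation of the number of classes in a population. Annals of Mathematical Statistics. 1949;20:572–579.
13. Good IJ, Toulmin GH. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika. 1956;43:45–63.
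14. Orlitsky A, Suresh AT, Wu Y. Optimal prediction of the number of unseen species. Proceedings of the National Academy of Sciences. 2016;113:13283–13288.
15. Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
16. Polyanskiy Y, Suresh AT, Wu Y. Sample complexity of population recovery. Conference on Learning Theory; 2017.
17. Jana S, Polyanskiy Y, Wu Y. Extrapolating the profile of a finite population. Conference on Learning Theory; 2020.
18. Szegő G. Orthogonal Polynomials. 4th ed. American Mathematical Society; 1975.
19. van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.

# Supporting Document

## A. Regularity Conditions

**D1.** For a constant $K$, we have $\|x_i\|\le K$ for all $i$, and $N^{-1}\sum_i y_i^2\le K$.

**D2.** For every fixed $a>1$, $\;n^{-1}\sum_{k\in\mathcal K}a^{N_k}=O(1)$.

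D2 is used only where it is explicitly assumed. It holds, for example, when the profile frequencies are bounded. Below, $A$ and $c$ denote positive constants that may change between lines.

We use two standard facts.

**F1** ([18], Section 7.21). For all $j\ge0$ and $t\ge0$, $\;|L_j(t)|\le e^{t/2}$.

**F2** ([19], by the symmetrization, chaining and entropy bounds of Chapters 2.2, 2.3 and 2.6). Let $\xi_1,\dots,\xi_n$ be independent and centered. If $\mathcal S$ is a class of subsets of $\{1,\dots,n\}$ with VC dimension at most $v\ge1$, then
$$
E\max_{S\in\mathcal S}\Big|\sum_{k\in S}\xi_k\Big|\le A\Big(v\sum_kE\xi_k^2\Big)^{1/2}
$$
for an absolute constant $A$. Intersections of two half-spaces in $\mathbb R^q$ have VC dimension $O(q)$.

## B. Proof of Theorem 1

**Lemma 1.** *Let $C\sim\mathrm{Bin}(j,\pi)$, with $\rho\le\pi\le1$, and let $u\ge\pi$. Then*
$$
|E\psi(C,u)-(1-\pi/u)^j|\le2n^{-\gamma/2}.
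$$
*For every integer $l\ge0$ and every $u\in[\rho,1/\rho]$,*
$$
|\psi(l,u)|+|\partial_u\psi(l,u)|\le A(\rho)\sqrt n\,r_n .
$$

*Proof.* Since $E\binom Cl=\binom jl\pi^l$, we have $EL_C(t)=L_j(\pi t)$. Termwise integration gives
$$
u\int_0^\infty e^{-ut}L_j(\pi t)\,dt=(1-\pi/u)^j .
$$
By F1, the absolute bias is therefore at most
$$
u\int_T^\infty e^{-(u-\pi/2)t}dt\le2e^{-uT/2}\le2e^{-\rho T/2}=2n^{-\gamma/2}.
$$

Again by F1,
$$
|\psi|+|\partial_u\psi|\le A\int_0^T(1+t)e^{(1/2-\rho)t}dt .
$$
This is bounded if $\rho>1/2$. Otherwise it is at most $A(1+T)^2e^{(1/2-\rho)T}$, and $e^{(1/2-\rho)T}=n^{(1-\gamma)/2}$. ∎

Call $(v,H)$ *admissible* if $H=\{k\in\mathcal K:\theta^Tx_k>0\}$ for some $\theta$, and $\pi_k\le\pi_k(v)\le1/\rho$ for all $k\in H$. Put
$$
Z=\sup_{(v,H)\text{ admissible}}\Big|\Psi(v,H)-\frac1n\sum_{k\in H}\{1-\pi_k/\pi_k(v)\}^{N_k}\Big| .
$$

**Lemma 2.** *$EZ\le A_0r_n$. Under D2, this also holds with $T=\infty$ and $r_n=n^{-1/2}$.*

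*Proof.* By Lemma 1, the bias contributes at most $2r_n$. Let $\xi_k(u)=\psi(C_k,u)-E\psi(C_k,u)$. For admissible $(v,H)$,
$$
n\{\Psi(v,H)-E\Psi(v,H)\}=\sum_{k\in H}\xi_k(\rho)+\int_\rho^{1/\rho}\ \sum_{k\in H:\ v^Tx_k>\log u}\xi_k'(u)\,du .
$$
Every index set here is an intersection of at most two half-spaces. Apply F2 to the first sum, and to the integrand for each $u$. By Lemma 1, the expected supremum is at most $Anr_n$.

When $T=\infty$ there is no bias, and $|\psi(l,u)|+|\partial_u\psi(l,u)|\le2\rho^{-1}(2/\rho)^l$ on $[\rho,1/\rho]$. Since $C_k\le N_k$, D2 and F2 bound the expected supremum by $A\sqrt n$. ∎

By Markov's inequality, the event $\mathcal E=\{Z\le\varepsilon\}$ has probability at least $1-A_0/\lambda$.

*Part (a).* We show that $\beta\in\mathcal R$ on $\mathcal E$. By B2, $\beta\in\mathcal B$. For $v=\beta$, every term $\{1-\pi_k/\pi_k(v)\}^{N_k}$ is zero, so (2.3.3) holds.

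Fix $b'\in\mathcal B$ and put $H=H(b',\beta)$. Both $(b',H)$ and $(2b'-\beta,H)$ are admissible. For $k\in H$, let
$$
a_k=1-\pi_k/\pi_k(b'),\qquad \bar a_k=1-\pi_k^2/\pi_k(b')^2 .
$$
Then $0\le\bar a_k\le\min(2a_k,1)$. Considering $N_k\le M$ and $N_k>M$ separately gives
$$
\bar a_k^{N_k}\le2^Ma_k^{N_k}+\bar a_k^M .
$$
Hence, on $\mathcal E$,
$$
\Psi(2b'-\beta,H)\le\varepsilon+\frac1n\sum_{k\in H}\bar a_k^{N_k}\le\varepsilon+2^M\{\Psi(b',H)+\varepsilon\}+\frac1n\sum_{k\in H}\bar a_k^M .
$$
This implies (2.3.4), so $\beta\in\mathcal R$.

It follows that $D\le\|\hat\beta^{ALP}-\beta\|$, and therefore $\|\tilde\beta-\beta\|\le3\|\hat\beta^{ALP}-\beta\|$. Under the conditions of [1], $\|\hat\beta^{ALP}-\beta\|=O_p(N^{-1/2})$, whereas $\varepsilon\ge\lambda N^{-1/2}$. If $\lambda\to\infty$, then $D\le\varepsilon$ with probability tending to one, and Step 2 returns $\hat\beta^{ALP}$.

*Part (b).* Work on $\mathcal E$ and take $b\in\mathcal R$. Put $\theta=b-\beta$ and $w_k=1-\exp(-|\theta^Tx_k|)$. Because $b$ and $\beta$ lie in $\mathcal B$, we have $|\theta^Tx_k|\le\log(1/\rho)$. Thus
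$$
w_k\ge\rho|\theta^Tx_k|,\qquad 1-e^{-2|\theta^Tx_k|}\le h:=\min(2K\|\theta\|,\,1-\rho^2).
$$

Use $b'=\beta$ as the rival. The pair $(b,H(b,\beta))$ is admissible, so (2.3.3) gives
$$
n^{-1}\sum_{k\in H(b,\beta)}w_k^{N_k}\le2\varepsilon .
$$
On $H(\beta,b)$, both $\beta$ and $2\beta-b$ are admissible, and $1-\pi_k/\pi_k(2\beta-b)=w_k$. Also $\Psi\{\beta,H(\beta,b)\}\le\varepsilon$. Therefore (2.3.4) gives
$$
n^{-1}\sum_{k\in H(\beta,b)}w_k^{N_k}\le\varepsilon+3\cdot2^M\varepsilon+h^M .
$$
All remaining profiles have $w_k=0$. Adding the two bounds,
$$
n^{-1}\sum_{k\in\mathcal K}w_k^{N_k}\le2^{M+3}\varepsilon+h^M\qquad\text{for all }M\ge1. \tag{B.1}
$$

By B3 and D1, $n^{-1}\sum_{k:N_k\le m}|\theta^Tx_k|\ge\kappa\|\theta\|/K$. Set $c_0=\rho\kappa/K$. Since $w_k\le1$, Jensen's inequality yields
$$
n^{-1}\sum_{k\in\mathcal K}w_k^{N_k}\ge n^{-1}\sum_{k:N_k\le m}w_k^m\ge(c_0\|\theta\|)^m. \tag{B.2}
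$$

Choose an integer $j\ge1$ with $2K(1-\rho^2)^{j-1}\le c_0/2$. Then $h^j\le c_0\|\theta\|/2$, so $h^{jm}\le(c_0\|\theta\|)^m/2$. Taking $M=jm$ in (B.1) and using (B.2) gives $(c_0\|\theta\|)^m\le2^{jm+4}\varepsilon$. Hence
$$
\|\theta\|\le2^{j+4}c_0^{-1}\varepsilon^{1/m},
$$
which is the first claim. For $\varepsilon\le1$, Step 2 then gives $\|\tilde\beta-\beta\|\le(A_1+1)\varepsilon^{1/m}$.

On the ball $\|b-\beta\|\le A_1+1$, the weights $1/\pi_i(b)$ lie between two positive constants. The gradient of $\hat\mu(b)$ is minus the weighted cohort covariance of $x$ and $y$. Its norm is thus at most $An_c^{-1}\sum_{i\in s_c}|y_i|$, which is $O_p(1)$ by B2 and D1. Chebyshev's inequality also gives $\hat\mu(\beta)-\mu=O_p(N^{-1/2})$. These bounds are uniform under the stated conditions, and $N^{-1/2}\le\varepsilon\le\varepsilon^{1/m}$. This proves (2.3.5).

*Part (c).* The arguments above use $T$ only through Lemma 2, whose second assertion completes the proof. ∎

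## C. Proof of Theorem 2

*Moment bounds.* On a sufficiently small fixed ball around $\beta$, the summand $\{1-1/\pi_k(b)\}^{C_k}$ and its first two derivatives are bounded by
$$
W_k=A(1+C_k)^2a^{C_k}.
$$
If $\rho>1/2$, we can take $a<1$, so the $W_k$ are bounded. Otherwise take $a=2/\rho$ and use D2. In both cases, $n^{-1}\sum_kEW_k^4=O(1)$.

*The root.* By (2.3.1),
$$
EU(b)=\sum_kx_k\{1-e^{(\beta-b)^Tx_k}\}^{N_k}.
$$
At $b=\beta$, this has value zero and derivative $Q\succeq\kappa nI$. Chebyshev's inequality gives $U(\beta)=O_p(\sqrt n)$ and $\partial U(\beta)/\partial b^T=Q+O_p(\sqrt n)$. It also shows that the second derivatives are at most $An$ throughout the ball, with probability tending to one.

Consequently, with probability tending to one, $b\mapsto b-Q^{-1}U(b)$ is a contraction of a smaller fixed ball into itself. Thus $U$ has exactly one root in that ball, and the root is within $O_p(n^{-1/2})$ of $\beta$. Theorem 1 shows that $\tilde\beta$ is consistent, so this root is $\hat\beta$. Taylor expansion gives
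$$
\hat\beta-\beta=-Q^{-1}U(\beta)+O_p(n^{-1}). \tag{C.1}
$$

*Linearization.* Let $F(b)=\sum_{i\in s_c}(y_i-\mu)/\pi_i(b)$. Its gradient at $\beta$ is $-\sum_{i\in FP}(y_i-\mu)x_i+O_p(\sqrt N)$, and its second derivatives are $O(N)$ near $\beta$. Also $\hat N/N=1+O_p(n^{-1/2})$ and $\|g\|=O(N/n)$. Since $\hat\mu^{ALP.R}-\mu=F(\hat\beta)/\hat N$, equation (C.1) yields
$$
\hat\mu^{ALP.R}-\mu=N^{-1}\{F(\beta)+g^TU(\beta)\}+O_p(n^{-1}). \tag{C.2}
$$

The leading term has mean zero. Let $\delta_i$ indicate cohort membership. For a unit $i$ with profile $k$, independence gives
$$
E\tau_k^{2C_k}=(1-\pi_k+\pi_k\tau_k^2)^{N_k}=\tau_k^{N_k},\qquad
E\Big\{\frac{\delta_i}{\pi_k}(-\tau_k)^{C_k}\Big\}=-\tau_k\,1\{N_k=1\}.
$$
Together with $\mathrm{Var}(\delta_i/\pi_i)=\tau_i$, these identities give (2.4.1). The moment bounds give $V=O(n^{-1})$.

*Normality.* Remove from $U(\beta)$ the profiles with $N_k>n^{1/4}$. Under D2 there are none for large $n$. If $\rho>1/2$, their contribution to (C.2) has mean zero and variance at most $An^{-1}\{(1-\rho)/\rho\}^{n^{1/4}}=o(n^{-1})$.

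What remains of the leading term is a sum of independent terms, one for each retained profile and one for each other population unit. Their fourth central moments sum to at most
$$
AN^{-4}\Big(N+\sum_{k:N_k\le n^{1/4}}N_k^2\Big)+An^{-4}\sum_kEW_k^4\le A(n^{1/4}N^{-3}+n^{-3})=o(n^{-2}).
$$
Lyapunov's theorem therefore applies when $\liminf nV>0$.

*Variance estimation.* Evaluate the three sums in (2.4.2) at the true $(\beta,\mu,g)$. By the identities above, their expectations are the three terms in braces in (2.4.1). After division by $N^2$, each has standard deviation $O(n^{-3/2})$.

The quantities $\hat\beta-\beta$, $\hat\mu^{ALP.R}-\mu$, $(n/N)(\hat g-g)$ and $\hat N/N-1$ are all $O_p(n^{-1/2})$. The envelopes $W_k$ show that substituting the estimates changes the normalized sums by $O_p(n^{-3/2})$. Thus $n(\hat V-V)\to0$ in probability, and Slutsky's theorem completes the proof. ∎

## D. Proof of Theorem 3

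### D.1. Reduction to two distributions of profile frequencies

For a distribution $G$ on the nonnegative integers, let $G_s$ be the law of $\mathrm{Bin}(J,s)$ when $J\sim G$. Note that $(G_s)_{s'}=G_{ss'}$. Let $0<\Delta\le(1-\rho)/2$, and put $t=1-\Delta$ and $\rho'=\rho/t<1$. Let $G$ and $G'$ be distributions on the *positive* integers, to be chosen below.

We construct two random populations, numbered 0 and 1. Each has three parts.

1. There are $\lfloor n/2\rfloor$ profiles with $x=(1,0)^T$ and $y=0$. Each has size $m$ and participation rate $\rho$.
2. There are $\lceil n/2\rceil$ profiles with $x=(1,1)^T$ and $y=0$. In population 0, their sizes are independent draws from $G$ and their rate is $\rho$. In population 1, their sizes are independent draws from $G'$ and their rate is $\rho'$.
3. There is one further profile with $x=(1,1)^T$ and $y=1$. In population 0, it has size $mn$ and rate $\rho$. In population 1, it has size $\mathrm{Bin}(mn,t)$ and rate $\rho'$.

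Both sets of rates follow the log-linear model. The reference list contains one unit from each profile in the first two parts, with unit weights. It is the same in both populations.

The cohort counts in parts 1 and 3 have identical laws in the two populations. The counts in part 2 are independent, with laws $G_\rho$ and $G'_{\rho'}$. Therefore the total variation distance between the two laws of the data is at most $1/4$, provided that
$$
n\,\chi^2(G'_{\rho'},G_\rho)\le1/5. \tag{D.1}
$$

Let $S_1,S_2,S_3$ be the sizes of the three parts, so that $1/\mu-1=(S_1+S_2)/S_3$. In both constructions below we shall have:

- $n\Delta\to\infty$;
- both distributions have mean $O(m)$, and the mean of $G'$ is at least $t$ times that of $G$;
- $S_2-ES_2=o_p(mn\Delta)$ in both populations;
- B3 holds with probability tending to one.

Also $S_3-ES_3=o_p(mn\Delta)$. Hence $1/\mu-1$ is within $o_p(\Delta)$ of a bounded deterministic value in each population. The value for population 1 exceeds that for population 0 by at least $S_1\Delta/(mnt)\ge\Delta/3$. Thus $\mu$ concentrates, within $o_p(\Delta)$, at two points separated by at least $4c\Delta$ for a constant $c>0$.

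An estimator with error below $c\Delta$ would then identify the population, by choosing the nearer point. By (D.1), the two error probabilities of any such test sum to at least $3/4$. So the estimator has error at least $c\Delta$ with average probability at least $3/8-o(1)$ under one of the two random populations. Discard the realizations that violate B3 or $N=O(mn)$, which have probability $o(1)$. Some remaining fixed population has error probability at least $1/4$.

It remains to construct $G$ and $G'$.

### D.2. Part (a)

Let $G$ be the point mass at $m$, and let $G'$ be the law of $\max\{1,\mathrm{Bin}(m,t)\}$. Then $G'$ is obtained from $G_t$ by moving mass $\Delta^m$ from 0 to 1. Consequently, $G'_{\rho'}$ is obtained from $G_\rho=\mathrm{Bin}(m,\rho)$ by moving mass $\rho'\Delta^m$ from 0 to 1. Both $G_\rho(0)$ and $G_\rho(1)$ are at least $\rho(1-\rho)^m$, so
$$
\chi^2(G'_{\rho'},G_\rho)\le\frac{2\Delta^{2m}}{\rho(1-\rho)^m}.
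$$
Taking $\Delta=c_1n^{-1/(2m)}$, with $c_1=c_1(\rho)$ small, gives (D.1) for every $m$.

The distribution $G'$ has mean between $tm$ and $m$, and variance at most $m\Delta$. All reference profiles have size at most $m$. The matrix in B3 tends to $\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}$, whose smallest eigenvalue exceeds $1/10$. All the requirements of D.1 hold, which proves (a).

### D.3. Part (b)

Constants may now depend on $m$ and $\rho$. Let $G(j)$ be proportional to $j^{-4}$ for $j\ge m$, and zero otherwise. Put
$$
\Lambda=\frac{\rho\log n}{1-\rho},\qquad \Delta^m=c_1\Lambda^{-4}e^{-\Lambda/2}=c_1\Lambda^{-4}n^{-\gamma/2}.
$$
Then $\Lambda\Delta\to0$ and $\sqrt n\,\Delta\to\infty$.

*Lower bounds on thinned probabilities.* For $s\in[\rho,1)$ and $j\ge m$, the numbers
$$
\binom lj s^{j+1}(1-s)^{l-j},\qquad l\ge j,
$$
form a probability distribution under which $l+1$ has mean $(j+1)/s$. At least half of its mass lies on $l+1\le2(j+1)/s$. Since $G$ is decreasing on $l\ge m$,
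$$
G_s(j)\ge cj^{-4}\qquad(j\ge m). \tag{D.2}
$$
For $j<m$, the term $l=m$ gives $G_t(j)\ge c\Delta^{m-j}$ and $G_\rho(j)\ge c$. In particular, $G_\rho(j)\ge c(1+j)^{-4}$ for all $j\ge0$. Also $\eta:=G_t(0)\le\Delta^m$.

*Removing the mass at zero.* On the open unit disc, define
$$
\phi(w)=(1-w)^8\exp\Big\{-\frac{\Lambda w}{1-w}\Big\}=\sum_{j\ge0}\phi_jw^j .
$$
Differentiating at most four times gives
$$
|\phi^{(l)}(w)|\le A\Lambda^l\exp\Big\{\Lambda-\Lambda\,\mathrm{Re}\frac1{1-w}\Big\},\qquad0\le l\le4. \tag{D.3}
$$
Since $\mathrm{Re}\{1/(1-w)\}>1/2$ on the disc, Cauchy's estimates yield
$$
|\phi_j|\le A\Lambda^4e^{\Lambda/2}j^{-4}\qquad(j\ge1).
$$
For $j<m$, we also have $|\phi_j|\le A\Lambda^j$, because $\phi_j$ is a polynomial in $\Lambda$ of degree at most $j$. Moreover, $\phi_0=1$. Both $\phi(w)$ and $\phi'(w)$ tend to zero as $w\uparrow1$, so $\sum_j\phi_j=\sum_jj\phi_j=0$.

Define
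$$
G'(j)=G_t(j)-\eta\phi_j .
$$
For $j\ge m$, we have $\eta|\phi_j|\le Ac_1j^{-4}$. By (D.2), this is at most $G_t(j)/2$ when $c_1$ is small. For $1\le j<m$,
$$
\eta|\phi_j|\le A(\Lambda\Delta)^j\Delta^{m-j}\le G_t(j)/2
$$
for large $n$. Finally, $G'(0)=0$.

Thus $G'$ is a probability distribution on the positive integers. Its mean is exactly $t$ times that of $G$, its variance is bounded, and $G'(m)\ge c$. Since $G(m)\ge c$ as well, B3 holds in both populations with probability tending to one, for a small fixed $\kappa$. Also $S_2-ES_2=O_p(\sqrt n)=o_p(n\Delta)$.

*The distance between the count distributions.* The generating function of $G_\rho-G'_{\rho'}$ is $\eta\tilde\phi(s)$, where $\tilde\phi(s)=\phi(1-\rho'+\rho's)$. For $|s|<1$ and $w=1-\rho'+\rho's$, we have $\mathrm{Re}\{1/(1-w)\}>1/(2\rho')$. The lower bound on $G_\rho$, Parseval's identity and (D.3) give
$$
\chi^2(G'_{\rho'},G_\rho)\le A\eta^2\sum_{j\ge0}(1+j)^4|\tilde\phi_j|^2
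\le A\eta^2\max_{l\le2}\sup_{|s|<1}|\tilde\phi^{(l)}(s)|^2
\le A\Delta^{2m}\Lambda^4e^{2\Lambda-\Lambda/\rho'}.
$$
Now $1/\rho'=(1-\Delta)/\rho$ and $\Lambda\Delta\to0$. The last expression is therefore at most
$$
A\Lambda^{-4}e^{-\Lambda(1-\rho)/\rho}=A\Lambda^{-4}n^{-1}.
$$
So (D.1) holds for large $n$. Since $\Delta$ has order $\{n^{-\gamma/2}(\log n)^{-4}\}^{1/m}$, the reduction in D.1 proves (b). ∎
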